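# Cooperation Lowers the Escape Speed of a Planar Target in Small-Gain SPSA-based Consensus Tracking

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The weighted SPSA-based consensus algorithm takes its two measurements at different instants, and the target moves in between. We ask how fast a target must be to make the estimates diverge with probability one. We consider squared-error measurements, bounded noise, trajectories fixed in advance and a strongly connected mean graph, and let the gain $\alpha\psi$ tend to zero. The governing parameter is $\kappa=\alpha\psi\delta^2/(2\beta^2)$, where $\delta$ is the target's speed and $\beta$ is the perturbation scale. A lone sensor has the threshold $\kappa=2d/(d-2)$ in dimension $d\ge3$, and no finite threshold in the plane. In contrast, every planar network of two or more sensors loses the target at a finite $\kappa$. The threshold is of order $\ln(1/g)$ for a small consensus gain $g$, and of order $g/\ln g$ for a large one. For $d\ge2$, every network keeps the target when $\kappa<2d/(d-1)$, and this constant is sharp.**

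## I. INTRODUCTION

Sensor networks track moving targets by combining local measurements with the estimates of neighbors. When only noisy values of a loss are available, the local step can be made by simultaneous perturbation stochastic approximation (SPSA) [2], which tolerates unknown-but-bounded noise [3]. SPSA was joined with a consensus protocol in [4]. Erofeeva, Granichin, Granichina, Proskurnikov and Sergeenko [1] introduced a separate weight for each target, so that slow and fast targets can be followed together.

In that algorithm the displacement of the target between two measurements enters the gradient estimate multiplied by the current error. A fast target can therefore destabilize the recursion without going anywhere. This raises a question that we have not found in the literature: *at what speed does a target escape, and does cooperation raise this speed?*

The works [1], [3]–[5] bound the second moment of the residual from above. Exact mean-square stability limits of two-point methods are obtained in [6] for one agent and a static loss. Divergence of one-measurement SPSA on a static loss is proved in [7]. These results do not locate the speed at which sample paths diverge. The closest work concerns random multipliers. Daido [8] observed that a weak coupling $\varepsilon$ raises a Lyapunov exponent by an amount of order $1/\ln(1/\varepsilon)$; see [9], and [10] for a rigorous two-dimensional model with positive entries. Takeuchi et al. [11] argued heuristically that global coupling raises it by half of the diffusion coefficient, that is, to the first-moment exponent in their model. Coupled positive populations, including the limit of fast dispersal, are analyzed in [12].

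In this paper, we determine the escape speed for small gains. The central result is that cooperation lowers its order of magnitude in the plane. A lone sensor follows targets with speeds of order $\beta(\alpha\psi)^{-3/4}$, whereas any fixed network loses a target with speed of order $\beta(\alpha\psi)^{-1/2}$. We find the dependence on the consensus gain up to constant factors, and several sharp constants in every dimension $d\ge2$. The weak-coupling and large-network parts agree with the predictions of [8], [11]. We prove them for vector-valued errors, which can cancel, and for the worst time-varying maneuver. We know of no earlier counterpart of the strong-coupling law $g/\ln g$, or of the sharp optimization over maneuvers.

Section II fixes the notation. Sections III and IV describe the problem and the algorithm. The results are stated in Section V and illustrated in Section VI. Section VII concludes, and the proofs are in the Appendix.

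## II. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathrm{col}\{\cdot\}$ for stacking. The standard basis of $\mathbb R^d$ is $e_1,\dots,e_d$, with indices taken modulo $d$. Superscripts label sensors.

A nonnegative matrix $B=[b^{i,j}]$ with zero diagonal defines a directed graph. Its Laplacian acts on $x=\mathrm{col}\{x^1,\dots,x^n\}\in\mathbb R^{nd}$ by $(\mathcal L(B)x)^i=\sum_jb^{i,j}(x^i-x^j)$. If the graph is strongly connected, there is a unique positive probability vector $\pi$ with $\pi^{\mathrm T}\mathcal L(B)=0$, and $-\mathcal L(B)$ is Hurwitz on the subspace $\sum_i\pi_ix^i=0$. The graph is *balanced* if $\pi$ is uniform.

## III. MULTI-SENSOR MULTI-TARGET PROBLEM

There are $n$ sensors and $m$ targets in $\mathbb R^d$, $d\ge2$. At iteration $k$, each sensor selects one target uniformly at random and makes two measurements of it, at instants $2k-1$ and $2k$.

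We fix one target and denote its position by $r_t$. Let $\chi_k^i\in\{0,1\}$ indicate that sensor $i$ has selected it. As in [1], a measurement at a point $\xi$ returns

$$y_t^i=|\xi-r_t|^2+v_t^i, \tag{1}$$

where $v_t^i$ is noise. Sensor $i$ holds an estimate $\hat r_k^i$, and the residual of the network is $\nu_k=\mathrm{col}\{\hat r_k^i-r_{2k}\}_{i=1}^n$.

## IV. WEIGHTED SPSA-BASED CONSENSUS ALGORITHM

Let $\Delta_k^i$ be uniform on $\{\pm d^{-1/2}\}^d$. The measurement $y_{2k-1}^i$ is taken at $\hat r_{k-1}^i-\beta\Delta_k^i$, and $y_{2k}^i$ at $\hat r_{k-1}^i+\beta\Delta_k^i$. With one scalar weight per target, the algorithm of [1] splits into one recursion per target. For a target of weight $\psi$ it reads

$$\hat r_k^i=\hat r_{k-1}^i-\alpha\psi\Big[\chi_k^i\Delta_k^i\frac{y_{2k}^i-y_{2k-1}^i}{2\beta}+\gamma(\mathcal L(B_k)\hat r_{k-1})^i\Big]. \tag{2}$$

Here $\alpha,\beta,\gamma>0$, and $B_k$ describes the links used at iteration $k$. Put

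$$a=2\alpha\psi,\qquad w_k=\frac{r_{2k}-r_{2k-1}}{2\beta},\qquad z_k^i=\hat r_{k-1}^i-\frac{r_{2k-1}+r_{2k}}2 .$$

By (1), $y_{2k}^i-y_{2k-1}^i=4\beta(\Delta_k^i-w_k)^{\mathrm T}z_k^i+v_{2k}^i-v_{2k-1}^i$. Hence

$$z_{k+1}=M_kz_k+f_k,\qquad M_k=I-a\,\mathrm{diag}_i\{\chi_k^i\Delta_k^i(\Delta_k^i-w_k)^{\mathrm T}\}-\tfrac{a\gamma}2\mathcal L(B_k). \tag{3}$$

The term $f_k$ collects the noise and the displacement of the midpoint $(r_{2k-1}+r_{2k})/2$. The motion of the target also enters the matrix $M_k$, through $w_k$.

## V. MAIN RESULTS

The following assumptions hold throughout.

*Assumption 1:* The trajectory is deterministic, and $|r_t-r_{t-1}|\le\delta$.

*Assumption 2:* $|v_{2k}^i-v_{2k-1}^i|\le c_v<\infty$. Otherwise the noise is arbitrary.

*Assumption 3:* All $\chi_k^i$, $\Delta_k^i$ and $B_k$ are mutually independent. The $B_k$ are bounded and identically distributed, and the graph of $\mathbb EB_k$ is strongly connected.

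We write $L=\mathcal L(\mathbb EB_k)$ and introduce the normalized squared speed and the normalized consensus gain,

$$\kappa=\frac{\alpha\psi\,\delta^2}{2\beta^2},\qquad g=\frac{\gamma md}{2}.$$

*Definition 1.* The target is *tracked* if there is $q>0$ such that $\sup_k\mathbb E|\nu_k|^q<\infty$ for all admissible trajectories, noises and deterministic initial estimates. The target *escapes* if, for zero noise and the trajectory

$$r_{2k-1}=-\tfrac\delta2e_k,\qquad r_{2k}=\tfrac\delta2e_k, \tag{4}$$

every nonzero initial vector of estimates gives $\liminf_k k^{-1}\ln|\nu_k|>0$ almost surely.

*Definition 2.* Fix $\gamma$, $m$, $d$ and the law of $B_k$. Let $\kappa^-$ be the supremum of the values of $\kappa$ at which the target is tracked for all sufficiently small $\alpha\psi$. Let $\kappa^+$ be the infimum of the values at which it escapes for all sufficiently small $\alpha\psi$.

A target may move more slowly than its limit $\delta$, so $\kappa^-\le\kappa^+$. We begin with a sensor that does not cooperate.

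*Theorem 1:* Let $n=1$. If $d\ge3$, then $\kappa^-=\kappa^+=2d/(d-2)$. If $d=2$, then $\kappa^-=\infty$; moreover, the target is tracked whenever

$$\alpha\psi\le\tfrac18,\qquad\delta\le\sqrt2\,\beta\,(2\alpha\psi)^{-3/4}.$$

The next theorem limits both the harm and the benefit of cooperation.

*Theorem 2:* For every network and every $g>0$,

$$\kappa^-\ge\frac{2d}{d-1}.$$

If $d\ge3$, then also $\kappa^+\le 2dn/(d-2)$. If $d\ge3$ and the mean graph is balanced, both $\kappa^-$ and $\kappa^+$ tend to $2dn/(d-2)$ as $g\to\infty$.

The central result concerns the plane, where a lone sensor has no finite threshold.

*Theorem 3:* Let $d=2$ and $n\ge2$. There are constants $c,C>0$, depending only on $L$, such that for all $g>0$

$$c\,\phi(g)\le\kappa^-\le\kappa^+\le C\phi(g),\qquad \phi(g)=\ln\Big(2+\frac1g\Big)+\frac{g}{\ln(2+g)} .$$

The term $g/\ln g$ has the following origin. In the diffusion limit, the motion of the target adds no drift to the logarithm of the planar average error, as long as that average is nonzero. Under strong consensus, growth comes from rare moments when the sensors' errors nearly cancel. These have probability $e^{-\Theta(g/\kappa)}$.

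Finally, consider *uniform gossip*: at each iteration, every sensor listens to $d$ others, chosen uniformly, with weights $1/d$.

*Theorem 4:* For uniform gossip with fixed $d\ge2$ and $g>0$,

$$\lim_{n\to\infty}\kappa^-=\lim_{n\to\infty}\kappa^+=(1+g)\frac{2d}{d-1}.$$

Letting $g\to0$ shows that the lower bound in Theorem 2 is sharp. For $d\ge3$, a large gossip network does better than a lone sensor if $g>1/(d-2)$, and worse if $g<1/(d-2)$.

*Remark 1.* Escape is not an effect of zero noise. Suppose the target escapes, and take any deterministic noise and any admissible trajectory with the same $w_k$ as (4). By (3), two solutions with different initial estimates separate exponentially almost surely. The events that they grow subexponentially are thus almost surely disjoint. So $\limsup_k k^{-1}\ln|\nu_k|>0$ almost surely for all but countably many initial estimates.

*Remark 2.* An escaping target makes the covariance of the residual unbounded. A covariance bound such as [1, Theorem 1] therefore needs a restriction on the speed.

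## VI. EXAMPLE

The sharp values of $\kappa$ in low dimensions are as follows.

| | $d=2$ | $d=3$ | $d=4$ |
|---|---|---|---|
| Lone sensor | $\infty$ | $6$ | $4$ |
| Infimum over networks and gains | $4$ | $3$ | $8/3$ |
| Uniform gossip, $n\to\infty$ | $4(1+g)$ | $3(1+g)$ | $8(1+g)/3$ |

For heterogeneous targets with speeds $\delta_l$, Theorems 2 and 4 give the sharp topology-independent rule in the small-gain limit:

$$\psi_l<\frac{4d\,\beta^2}{(d-1)\,\alpha\,\delta_l^2}.$$

Thus a faster target admits only a smaller weight.

The planar experiment of [1] uses $\alpha=0.05$ and $\beta=0.1$. Its pairs $(\delta,\psi)=(0.2,2)$, $(0.6,10)$ and $(0.6,100)$ give $\kappa=0.2$, $9$ and $90$. The gains there are too large for our limit theorems to predict the outcome, but the values of $\kappa$ lie on both sides of $4$.

## VII. CONCLUSION

For small gains and trajectories fixed in advance, we found the speed at which a target escapes from the weighted SPSA-based consensus algorithm. In dimensions $d\ge3$, cooperation can lower this speed by at most the factor $\sqrt{(d-2)/(d-1)}$. In the plane, it changes the order of magnitude.

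We have not proved that $\kappa^-=\kappa^+$ for each fixed network. Apart from the planar part of Theorem 1, we have not quantified how small the gain must be. Targets that react to the estimates are not covered.

## APPENDIX

### A. The limit system

Let $W^1,\dots,W^n$ be independent $d\times d$ matrices of independent standard Brownian motions. Consider

$$dx^i=-g(Lx)^i\,dt+dW^i\,Q_t^{1/2}x^i, \tag{5}$$

and let $\Phi_T$ be its transition matrix on $[0,T]$. A *maneuver* is a deterministic, piecewise constant, positive definite $Q_t$ with $\operatorname{tr}Q_t\le\kappa$. The *isotropic* maneuver is $Q_t=\sigma^2I$, with $\sigma^2=\kappa/d$.

*Lemma 1:* a) If $\sup_Q\mathbb E\|\Phi_T\|^q<e^{qT}$ for some $T>0$ and $q\in(0,2)$, then $\kappa^-\ge\kappa$.

b) If the isotropic maneuver gives $\inf_{|x|=1}\mathbb E\ln|\Phi_Tx|>T$ for some $T>0$, then $\kappa^+\le\kappa$.

*Proof:* Put $h=a/(md)$. Take any sequence $a\to0$ and any admissible trajectories. The step functions equal to $aw_kw_k^{\mathrm T}$ on $((k-1)h,kh]$ have trace at most $\kappa$. Along a subsequence they converge weakly to a measurable $Q_t\ge0$. For (4), the limit is $\sigma^2I$.

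The matrices $M_k-I$ are independent, have norm $O(\sqrt h)$, and have mean $-h(I+gL)$. Up to centered terms of norm $O(h)$, their fluctuation is $\mathrm{diag}_i\{a\chi_k^i\Delta_k^iw_k^{\mathrm T}\}$. The $nd$ nontrivial rows of this block-diagonal matrix are uncorrelated, each with covariance $h\,aw_kw_k^{\mathrm T}$. By Lindeberg's functional limit theorem, $Y_h(t)=\sum_{k\le t/h}(M_k-I)$ converges in law to

$$Y(t)=-t(I+gL)+\mathrm{diag}_i\Big\{\int_0^tdW^iQ^{1/2}\Big\}.$$

We use the following case of [14, Theorem 5.4]. Suppose that $Y_h$ converges in law to a continuous $Y$, and is the sum of a martingale bounded in $L^2$ and a deterministic function of bounded variation, uniformly in $h$ on compact intervals. Then the solutions of $d\Psi=dY_h\,\Psi(t-)$, $\Psi(0)=I$, converge in law to the solution of $d\Psi=dY\,\Psi$.

Thus a block product of $T/h+O(1)$ matrices $M_k$ converges in law to $e^{-T}\Phi_T$. Since $\mathbb E|M_k^{\pm1}z|^2\le(1+Ch)|z|^2$, the block products and their inverses are bounded in $L^2$. Moments of order $q<2$ and logarithmic moments therefore converge too. A measurable $Q^{1/2}$ is an $L^2$-limit of square roots of maneuvers, and $\Phi_T$ depends $L^2$-continuously on it. So the bound in a) extends to measurable $Q$.

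In case a), it follows that for small $a$ every block has $\mathbb E\|\cdot\|^q\le\theta<1$, uniformly over trajectories. By Jensen's inequality we may take $q\le1$. By independence, $\mathbb E\|M_k\cdots M_j\|^q$ decays geometrically in $k-j$. Both $f_k$ and $\nu_k-z_{k+1}$ are bounded by constants, so iterating (3) proves tracking.

In case b), $f_k=0$. Take blocks whose length is a multiple of $d$, so that they are identically distributed. By compactness of the sphere, for small $a$ each block increases $\ln|z_k|$ by at least some $c>0$ in conditional mean. The increments are bounded, and the martingale law of large numbers proves escape. ∎

The generator of (5) is

$$\mathcal A=\tfrac12\sum_i (x^i)^{\mathrm T}Q_tx^i\,\nabla_i^2-g\sum_i(Lx)^i\cdot\nabla_i ,$$

where $\nabla_i^2$ is the Laplace operator in $x^i$. We call the two sums its *noise part* and *drift part*. Write

$$N=|x|,\quad p_i=|x^i|^2/N^2,\quad\bar x=\sum_i\pi_ix^i,\quad\Gamma(f)=\sum_i|x^i|^2|\nabla_if|^2 .$$

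A function $V\in C^2(\mathbb R^{nd}\setminus\{0\})$ is *logarithmic* if $V(cx)=V(x)+\ln c$ for all $c>0$.

*Lemma 2:* Let $V$ be logarithmic.

a) If $\mathcal AV\le1/2$ for all maneuvers, then $\kappa^-\ge\kappa$.

b) If the isotropic maneuver gives $\inf_{x_0\ne0}\mathbb E\int_0^\tau\mathcal AV(x_t)\,dt>\tau$ for some $\tau>0$, then $\kappa^+\le\kappa$.

*Proof:* Both $V-\ln N$ and $\Gamma(V)$ are bounded. In case a), $\mathcal Ae^{qV}\le(q/2+Cq^2)e^{qV}$, which gives Lemma 1a) for small $q$ and large $T$. In case b), Itô's formula and the Markov property give Lemma 1b) for a large multiple $T$ of $\tau$. ∎

Let $R^2=x^{\mathrm T}(P\otimes I_d)x>0$ with $P\ge0$. Differentiation and the inequality $|(Px)^i|^2\le P_{ii}R^2$ give

$$\nabla_i^2\ln R+s|\nabla_i\ln R|^2\ge(d-2+s)P_{ii}/R^2,\qquad0\le s\le2. \tag{6}$$

For the isotropic maneuver, the noise part of $\mathcal A\ln N$ equals

$$\sigma^2\Big(\frac d2-\sum_ip_i^2\Big). \tag{7}$$

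We also fix a Euclidean norm $|\cdot|_*$ on the subspace $\bar x=0$, and $c_0>0$, such that $|e^{-tL}x|_*\le e^{-c_0t}|x|_*$ there. The deviation from consensus is $\tilde x=\mathrm{col}\{x^i-\bar x\}$.

### B. The best maneuver against one sensor

Let $U_{t,s}$ be the transition matrix of (5) for $n=1$. The next lemma shows that no maneuver gives a larger moment growth rate than the isotropic one. Its energy estimate is in the spirit of the duality method of Pierre and Schmitt [13].

*Lemma 3:* Let $0<q<2$, $K=q(q+d-2)$ and $\lambda_q=\kappa K/(2d)$. For every maneuver,

$$\mathbb E\|U_{t,s}\|^q\le C_{d,q}\,e^{\lambda_q(t-s)} .$$

*Proof:* Fix $t$. On the unit sphere, with Laplace–Beltrami operator $\nabla_S^2$, solve the uniformly parabolic problem

$$\partial_\tau u=\tfrac12\,b\,v,\qquad v=(\nabla_S^2+K)u,\qquad u(0,\cdot)=1,$$

where $b(\tau,\theta)=\theta^{\mathrm T}Q_{t-\tau}\theta$. Itô's formula for $|x|^qu(\tau,x/|x|)$ shows that $u(\tau,\theta)=\mathbb E|U_{t,t-\tau}\theta|^q$. In particular, $u$ is even in $\theta$.

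Let $\langle\cdot\rangle$ denote the spherical average, and put $\mu=\langle u\rangle$, $H=\langle uv\rangle$. Then

$$\mu'=\tfrac12\langle bv\rangle,\qquad H'=\langle bv^2\rangle,\qquad\langle b\rangle\le\kappa/d .$$

By the Cauchy–Schwarz inequality, $(\mu')^2\le\kappa H'/(4d)$. On even functions of mean zero, $-\nabla_S^2\ge2d>K$. Therefore $H\le K\mu^2$, while $H(0)=K$. It follows that

$$\int_0^\tau(\mu')^2\le\frac{\lambda_q}2\,(\mu(\tau)^2-1).$$

On the other hand, $(\mu')^2\ge2\lambda_q\mu\mu'-\lambda_q^2\mu^2$. Combining the two bounds gives $\mu(\tau)^2\le1+2\lambda_q\int_0^\tau\mu^2$. By Gronwall's lemma, $\mu(\tau)\le e^{\lambda_q\tau}$. Finally, $\|U\|^q\le C_{d,q}\langle|U\theta|^q\rangle$ for every matrix $U$. ∎

### C. The proof of Theorem 1

If $\kappa(d-2)<2d$, then $\lambda_q<q$ for small $q$, and Lemmas 3 and 1a) give $\kappa^-\ge\kappa$. If $\kappa(d-2)>2d$, then $\mathcal A\ln N>1$ by (7), and Lemma 2b) gives $\kappa^+\le\kappa$.

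For the explicit planar bound, the hypotheses say that $a\le1/4$ and $(a|w_k|)^4\le a/4$. Let $|z|=1$ and $\chi_k=1$. Put

$$s=aw_k^{\mathrm T}z,\qquad c=\Delta_k^{\mathrm T}z,\qquad b=a-a^2/2,\qquad\xi=z-ac\Delta_k .$$

Then $M_kz=\xi+s\Delta_k$, and changing the sign of $\Delta_k$ preserves $\xi$. We have $|\xi|^2=1-2bc^2\le1$ and $\mathbb Ec^2=1/2$. Hence

$$\mathbb E\big[|\xi+s\Delta_k|^2|\xi-s\Delta_k|^2\big]=\mathbb E\big[(|\xi|^2+s^2)^2-4s^2(1-2b)c^2\big]\le1-b(1-2s^2)+s^4\le1-\tfrac{3a}{16}.$$

If $\chi_k=0$, then $M_k=I$. By Jensen's inequality, $\mathbb E\ln|M_kz|\le-3a/(64m)$. Since $\|M_k-I\|\le3/4$, some $q\in(0,1)$ gives $\mathbb E|M_kz|^q\le\theta<1$, uniformly in $z$ and $w_k$. Tracking follows as in Lemma 1a). ∎

### D. The proof of Theorem 2

*Lower bound.* Put $u(s,\xi)=\mathbb E\sqrt{1+|U_{T,s}\xi|^2}$. This function is convex in $\xi$ and solves the backward equation of one sensor. With $[b^{i,j}]=\mathbb EB_k$, the process $\sum_i\pi_iu(s,x_s^i)$ therefore has drift

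$$g\sum_{i,j}\pi_ib^{i,j}\nabla u(s,x^i)\cdot(x^j-x^i)\le g\sum_{i,j}\pi_ib^{i,j}\big(u(s,x^j)-u(s,x^i)\big)=0 .$$

By Lemma 3, $\sum_i\pi_i\mathbb E|x_T^i|\le1+Ce^{\lambda_1T}$ when $|x_0|=1$. If $\kappa<2d/(d-1)$, then $\lambda_1<1$, and Lemma 1a) applies with $q=1$.

*Upper bound.* Let $d\ge3$, $R^2=|\bar x|^2+\eta^2N^2$ and $\Sigma=\sum_i\pi_i^2|x^i|^2$. Then $|\bar x|^2\le n\Sigma$ and $N^2\le C\Sigma$. The drift part annihilates $\bar x$. For the isotropic maneuver and small $\eta>0$, (6) gives

$$\mathcal A\ln R\ge\frac{\frac12(d-2)\sigma^2\Sigma-Cg\eta^2N^2}{R^2}\ge\frac{\frac12(d-2)\sigma^2-C'g\eta^2}{n+C\eta^2}.$$

If $\kappa>2dn/(d-2)$, the right side exceeds $1$ for small $\eta$. Apply Lemma 2b).

*The limit $g\to\infty$.* Fix $T$, $\kappa$ and $|x_0|=1$. The drift part of $\mathcal A\sum_i\pi_i|x^i|^2$ is nonpositive, so $\mathbb EN_t^2\le C_T$ on $[0,T]$, uniformly in $g$ and $Q$. Itô's formula for $|\tilde x|_*^2$ then gives $\mathbb E|\tilde x_t|^2\le Ce^{-2c_0gt}+C_T/g$. Also,

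$$d\bar x=\sum_i\pi_i\,dW^iQ^{1/2}(\bar x+\tilde x^i).$$

Let $\bar U$ be the transition matrix of this equation with the $\tilde x^i$ omitted. For uniform $\pi$, it is a one-sensor transition matrix for the maneuver $Q/n$. By Gronwall's lemma, $x_T^i-\bar U_{T,0}\bar x_0\to0$ in $L^2$ as $g\to\infty$, uniformly in $Q$. Lemma 3 yields

$$\sup_Q\mathbb E\|\Phi_T\|^q\le Ce^{\lambda_qT/n}+o(1),\qquad q\le1,$$

with $C$ independent of $T$. If $\kappa<2dn/(d-2)$, choose $q$ small, then $T$ large, then $g$ large, and apply Lemma 1a). ∎

### E. The proof of Theorem 3

Here $d=2$, and the constants depend only on $L$. Since $\ln|\cdot|$ is harmonic in the plane,

$$\mathcal A\ln|\bar x|=0\quad\text{where }\bar x\ne0. \tag{8}$$

*Step 1: tracking for small $g$.* Let $\Theta$ be the convolution of $\max_it_i$ with a smooth probability density supported in $[-\frac12,\frac12]^n$. Its gradient is a probability vector, and its second derivatives are bounded. It does not depend on $t_i$ where $t_i<\max_jt_j-1$. Hence, for $s>0$,

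$$V=s^{-1}\Theta(s\ln|x^1|,\dots,s\ln|x^n|)$$

is logarithmic. By harmonicity, the noise part of $\mathcal AV$ is at most $C\kappa s$. Only indices with $|x^i|\ge e^{-1/s}\max_j|x^j|$ contribute, so the drift part is at most $Cge^{1/s}$. Taking $s=2/\ln(1/g)$ gives

$$\mathcal AV\le C\kappa/\ln(1/g)+C\sqrt g .$$

By Lemma 2a), $\kappa^-\ge c\ln(1/g)$ for small $g$.

*Step 2: tracking for large $g$.* Put $s=|\tilde x|_*^2/|\bar x|^2\in[0,\infty]$. Where $s\le2$ we have $N\le C|\bar x|$, and where $s\ge2$ we have $N\le C|\tilde x|_*$. So there is $C_1$ such that, for every maneuver,

$$\mathcal As\le-2c_0gs+C_1\kappa,\quad\Gamma(s)\le C_1s\qquad(s\le2),$$

$$\mathcal A\ln|\tilde x|_*\le-c_0g+C_1\kappa\qquad(s\ge2).$$

Let $K=c_0g/(C_1\kappa)$, and suppose $K\ge2$. Choose a smooth $f$ with $f'>0$ and $f''\le Kf'$, such that $f'=e^{-K/2}$ on $[0,\frac12]$ and $f'(s)=1/(2s)$ for $s\ge2$. This is possible because $\ln f'$ must change by only $K/2-\ln4$ over an interval of length $3/2$.

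The function $V=\ln|\bar x|+f(s)$ equals $\ln|\tilde x|_*$ plus a constant where $s\ge2$. It is therefore logarithmic, and $\mathcal AV\le0$ there. Where $s\le2$, (8) gives

$$\mathcal AV\le f'(s)\big[-2c_0gs+C_1\kappa(1+Ks)\big]=C_1\kappa f'(s)(1-Ks)\le C_1\kappa e^{-K/2}.$$

For $\kappa=cg/\ln g$, with $c$ small and $g$ large, this is at most $1/2$. By Lemma 2a), $\kappa^-\ge cg/\ln g$.

In Steps 3 and 4 the maneuver is isotropic, and $\varepsilon=g/\sigma^2$.

*Step 3: escape for small $\varepsilon$.* Put $\mathcal B=\mathcal A/\sigma^2$, $v=-Lx$, $s=1/\ln(1/\varepsilon)$ and $\tau=8\varepsilon/s$. Define

$$R_i^2=|x^i+\tau v^i|^2+\tau^2N^2,\qquad F_i=(R_i/N)^s,\qquad V=\ln N+\frac\mu s\sum_iF_i .$$

Then $V$ is logarithmic. For small $\varepsilon$ we have $\varepsilon\le\tau\le R_i/N\le C$, so $e^{-1}\le F_i\le C$. Fix a constant $\mu>0$ with $\mu\sum_iF_i\le1/4$.

Let $\varrho=1-\sum_ip_i^2$. By (7), $\mathcal B\ln N=\varrho+O(\varepsilon)$. Moreover,

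$$\mathcal B(F_i/s)=F_i\,(T_i-\mathcal B\ln N),\qquad T_i=\mathcal B\ln R_i+\tfrac s2\Gamma(\ln R_i-\ln N).$$

Since $\tau N\le R_i$, the drift part of $\mathcal B\ln R_i$ is

$$\varepsilon\,(x^i+\tau v^i)\cdot v^i/R_i^2+O(\varepsilon).$$

By (6), the second-order terms of $T_i$ coming from each sensor are nonnegative.

Let $j$ maximize $p_j$, so that $1-p_j\le\varrho$. Since $R_j\ge cN$, we have $T_j\ge-C\varepsilon$. For $i\ne j$, keep only the second-order terms coming from sensor $i$. Use

$$|\nabla_i(\ln R_i-\ln N)|^2\ge\tfrac12|\nabla_i\ln R_i|^2-|x^i|^2/N^4,$$

together with $p_i^2\le\varrho$ and (6). In (6), $P_{ii}=(1-\tau L_{ii})^2+\tau^2\ge1/2$. This gives

$$T_i\ge\frac{\frac s8|x^i|^2+\varepsilon x^i\cdot v^i+\varepsilon\tau|v^i|^2}{R_i^2}-\varrho-C\varepsilon\ge\frac s{16}\,\frac{|x^i|^2+\tau^2|v^i|^2}{R_i^2}-\varrho-C\varepsilon .$$

The last step uses $\varepsilon|x^i||v^i|\le\frac s{16}|x^i|^2+\frac{4\varepsilon^2}s|v^i|^2$. Summing,

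$$\mathcal BV\ge\frac\varrho2+cs\sum_{i\ne j}\frac{|x^i|^2+\tau^2|v^i|^2}{R_i^2}-C\varepsilon .$$

By strong connectivity, some $i\ne j$ has $\mathbb Eb_k^{i,j}>0$. If $\varrho$ is below a small constant, this $i$ has $|v^i|\ge cN$, and its fraction in the sum is bounded below. Otherwise, $\varrho/2$ is bounded below. So there is $\varepsilon_0>0$ such that

$$\mathcal AV\ge\frac{c\,\sigma^2}{\ln(\sigma^2/g)}\qquad\text{whenever }g/\sigma^2\le\varepsilon_0 .$$

For $g$ in any bounded range, the choice $\sigma^2=C\ln(2+1/g)$ with $C$ large makes this exceed $1$. By Lemma 2b), $\kappa^+\le2C\ln(2+1/g)$ in that range.

*Step 4: escape for $\varepsilon\ge1$.* Put $u=|\bar x|^2/N^2$ and $\ell=-\frac12\ln u$. Then

$$\Gamma(\ell)\ge\frac{\sum_i\pi_i^2|x^i|^2}{2|\bar x|^2}-1\ge\frac cu\qquad\text{for }0<u\le u_0,$$

where $u_0>0$ is a small constant. By (7) and (8), $\mathcal A\ell\ge-Cg$.

For an integer $K\ge3$, define $F$ by $F'(\ell)=(1-u/u_0)_+^K$, with $F=0$ where $u\ge u_0$. For $u<u_0$, the difference $F(\ell)-\ell$ is a polynomial in $u$. Therefore $V=\ln|\bar x|+F(\ell)$ extends across $\bar x=0$ to a logarithmic function. Since $F''=(2Ku/u_0)(1-u/u_0)_+^{K-1}$,

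$$\mathcal AV=F'\mathcal A\ell+\tfrac{\sigma^2}2F''\Gamma(\ell)\ge(1-u/u_0)_+^{K-1}(cK\sigma^2-Cg).$$

Taking $K=\lceil C'\varepsilon\rceil$ with $C'$ large, we obtain

$$\mathcal AV\ge g\,e^{-C\varepsilon}\,\mathbf 1\{u<u_0/2\}\qquad\text{everywhere.} \tag{9}$$

We now bound from below the time spent in $\{u<u_0/2\}$. Identify $\mathbb R^2$ with $\mathbb C$, and measure time in units of $1/g$. Then $x$ has the law of the solution of

$$dx^i=-(Lx)^idt+x^i\,d\omega^i,$$

where the $\sqrt\varepsilon\,\omega^i$ are independent standard planar Brownian motions. The complex exponential $e^{\omega^i}$ has no Itô correction. So $x^i=e^{\omega^i}\xi^i$, where

$$\dot\xi^i=-\sum_jL_{ij}e^{\omega^j-\omega^i}\xi^j .$$

Thus $x$ is a continuous function of $x_0$ and of the path $\omega$ in the uniform norm.

For each $x_0\ne0$, some piecewise linear path $\omega$ reaches $\{u<u_0/2\}$ before time $1$. First keep $\omega=0$ for a short time. By strong connectivity, at least two components $x^i$ are then nonzero, so $\sum_i\pi_ie^{\zeta_i}x^i=0$ for some $\zeta\in\mathbb C^n$. Now move $\omega$ linearly to $\zeta$, so quickly that $\xi$ hardly changes.

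By continuity and compactness of the unit sphere, there are finitely many such paths and a number $\rho>0$ with the following property. For every $x_0\ne0$, one of these paths is such that all $\omega$ within distance $\rho$ of it keep $u<u_0/2$ for a time at least $\rho$ within $[0,1]$. By the Cameron–Martin formula and symmetry, each of these tubes has probability at least $ce^{-C\varepsilon}$ for $\varepsilon\ge1$.

Returning to the original time and using (9), we get

$$\inf_{x_0\ne0}\mathbb E\int_0^{1/g}\mathcal AV(x_t)\,dt\ge e^{-C_2\varepsilon}.$$

For large $g$, take $\varepsilon=\ln g/(2C_2)\ge1$. The right side is then $g^{-1/2}>1/g$. By Lemma 2b), $\kappa^+\le2g/\varepsilon=4C_2\,g/\ln g$.

Steps 3 and 4 give the upper bound for all $g$. Steps 1 and 2 give the lower bound for small and large $g$. In the remaining compact range, Theorem 2 gives $\kappa^-\ge4$. ∎

### F. The proof of Theorem 4

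Here $\bar x$ is the arithmetic mean, and the drift in (5) is $g'(\bar x-x^i)$ with $g'=gn/(n-1)\in[g,2g]$. Constants do not depend on $n$ unless indicated.

*Step 1: tracking.* Let $\kappa<(1+g)2d/(d-1)$. Choose $q\in(1,2)$ with $\mu=\max\{\lambda_q/q-g,0\}<1$. Put $|x|_q=(n^{-1}\sum_i|x^i|^q)^{1/q}$, and let $|x_0|_q=1$. By variation of constants,

$$x_t^i=e^{-g't}U_{t,0}^ix_0^i+g'\int_0^te^{-g'(t-s)}U_{t,s}^i\bar x_s\,ds, \tag{10}$$

where $U^i_{t,s}$ is independent of $\bar x_s$. The inequalities of Doob, Minkowski and Gronwall, together with $|\bar x|\le|x|_q$, give $n^{-1}\sum_i\mathbb E\sup_{t\le T}|x_t^i|^q\le C_T$. The mean $\bar x$ is a martingale, so the Burkholder–Davis–Gundy inequality yields, for $t\le T$,

$$\mathbb E|\bar x_t-\bar x_0|^q\le Cn^{-q}\,\mathbb E\Big(\sum_i\int_0^T|x_s^i|^2ds\Big)^{q/2}\le C_T\,n^{1-q}.$$

For large $n$, the $L^q$ norm of $\bar x_t$ is thus at most $2$ on $[0,T]$. By (10) and Lemma 3,

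$$(\mathbb E|x_T|_q^q)^{1/q}\le C(1+T)e^{\mu T},$$

with $C$ independent of $T$ and of the maneuver. Choose $T$ so that the right side is at most $e^T/2$, and then take $n$ large. Iterating over intervals of length $T$ gives the hypothesis of Lemma 1a).

*Step 2: a growth inequality.* Let $\kappa>(1+g)2d/(d-1)$, and take the isotropic maneuver. Fix $q\in(0,1)$ such that $K=q(q+d-2)$ satisfies $\sigma^2K/(2q)>1+g$. Replace $x_t$ by $e^{g't}x_t$. Then

$$dx^i=g'\bar x\,dt+\sigma|x^i|\,d\omega^i,$$

with independent standard Brownian motions $\omega^i$ in $\mathbb R^d$. Let $\mathcal A$ now denote the generator of this system. To apply Lemma 1b), we need a growth rate above $1+g'$.

Each difference $x^i-x^j$ is a time-changed Brownian motion, so distinct points remain distinct. Since $\mathbb E\ln|\Phi_Tx_0|$ is continuous in $x_0$, it suffices to treat initial states with distinct points. Put $\rho_{ij}=|x^i-x^j|$. For a constant $\Lambda\ge8$, define

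$$G=\sum_{i\ne j}\rho_{ij}^q,\quad H=\Lambda nN^q,\quad F=G+H,\quad D=\sum_{i\ne j}|x^i|^2\rho_{ij}^{q-2},\quad S=\sum_i|x^i|^q .$$

The common drift does not affect $G$, so $\mathcal AG=\sigma^2KD$. Also $\mathcal AH\ge0$, by (6) and $\sum_ix^i\cdot\bar x\ge0$, and $\Gamma(H)\le H^2$. By the Cauchy–Schwarz inequality,

$$\Gamma(G)\le4q^2D\max_i\sum_j\rho_{ij}^q\le8q^2DH/\Lambda .$$

Using $\Gamma(F)\le2\Gamma(G)+2\Gamma(H)$ and $K\ge q^2$, we obtain

$$F\,\mathcal A\ln F\ge\sigma^2\big[K(1-8/\Lambda)D-H\big]. \tag{11}$$

We need two lower bounds on $D$. First, $\rho_{ij}^2\le2(|x^i|^2+|x^j|^2)$ gives $D\ge nS/8$. Second,

$$2D-G=2\sum_{i\ne j}\rho_{ij}^{q-2}\,x^i\cdot x^j\ge2\sum_{i\ne j}(|x^i|^2+|x^j|^2)^{q/2-1}\,x^i\cdot x^j\ge-2S .$$

The middle inequality holds termwise, for either sign of $x^i\cdot x^j$. The last one holds because the sum becomes nonnegative when its diagonal is included. Indeed, $(s+t)^{q/2-1}$ is a positive multiple of $\int_0^\infty\tau^{-q/2}e^{-\tau s}e^{-\tau t}d\tau$, and hence a positive semidefinite kernel.

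On the set $\mathcal E=\{N^q\le\vartheta S\}$, these bounds give

$$H\le8\Lambda\vartheta D,\qquad F\le(2+16/n+8\Lambda\vartheta)D .$$

Choose $\Lambda$ large and then $\vartheta$ small. By (11), there is $\eta>0$ such that for large $n$

$$q^{-1}\mathcal A\ln F\ge1+g'+2\eta\ \text{ on }\mathcal E,\qquad\mathcal A\ln F\ge-\sigma^2\ \text{ everywhere.} \tag{12}$$

*Step 3: the state is usually in $\mathcal E$.* We show that $\int_0^1P(x_t\notin\mathcal E)\,dt\to0$ as $n\to\infty$, uniformly in $x_0$. Normalize $N_0=1$. The drift and the diffusion coefficient of $\ln N$ are bounded uniformly in $n$. So all exponential moments of $\sup_{t\le1}|\ln N_t|$ are bounded.

Fix $i$, and put $X=nx^i$ and $Y=n\bar x$. Then

$$dX=g'Y\,dt+\sigma|X|\,d\omega^i,\qquad dY=g'Y\,dt+\sigma\sum_j|x^j|\,d\omega^j .$$

The process $e^{-g't}Y_t$ is a Brownian motion run at the rate $\sigma^2e^{-2g't}N_t^2$. With probability arbitrarily close to one, this rate lies between two positive constants on $[0,1]$. On a bounded time interval, Brownian motion spends expected time $O(\rho)$ in any ball of radius $\rho$. Hence $\int_0^1P(|Y_t|\le\rho)\,dt\to0$ as $\rho\to0$, uniformly in $n$ and $x_0$.

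Let $k(\xi)=\xi/\sqrt{1+|\xi|^2}$. Its Jacobian satisfies $k'(\xi)\ge(1+|\xi|^2)^{-3/2}I$, and both $(1+|\xi|)\|k'\|$ and $(1+|\xi|^2)\|k''\|$ are bounded. Apply Itô's formula to $\epsilon\,k(X/\epsilon)\cdot k(Y)$, which is bounded by $\epsilon$. The drift of $X$ contributes

$$g'\,k(Y)^{\mathrm T}k'(X/\epsilon)\,Y\ge0 .$$

For $\rho\le1$, this term is at least $c\rho^2$ when $|X|\le\epsilon$ and $|Y|\ge\rho$. All the other drift terms are $O(\epsilon(1+N^2))$. Therefore

$$\int_0^1P(|X_t|\le\epsilon,\ |Y_t|\ge\rho)\,dt\le C\epsilon/\rho^2 .$$

Consequently, $\int_0^1P(n|x_t^i|\le\epsilon)\,dt\to0$ as $\epsilon\to0$, uniformly in $n$, $i$ and $x_0$.

Now apply Markov's inequality. Outside a set whose $dt\times P$ measure tends to zero with $\epsilon$, we have $N\le1/\epsilon$, and at least half of the sensors have $|x^i|>\epsilon/n$. There $S\ge\frac12\epsilon^qn^{1-q}$, which exceeds $N^q/\vartheta$ for large $n$. This proves the claim.

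*Step 4: escape.* For fixed $n$, the difference $\ln F-q\ln N$ is bounded, so $\sup_{t\le1}|\ln F_t|$ is integrable. By (12), the drift of $\ln F$ is bounded below. We may thus stop near the sets $\{x^i=x^j\}$, take expectations in Itô's formula and remove the stopping. By (12) and Step 3, for large $n$,

$$\mathbb E\ln F_1-\ln F_0\ge q(1+g'+\eta).$$

The Markov property gives $\mathbb E\ln N_T\ge(1+g'+\eta)T-C_n$ for integer $T$ and $N_0=1$. Removing the factor $e^{g'T}$ and taking $T$ large gives the hypothesis of Lemma 1b). ∎
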